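\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}

\title{Sufficient dimension reduction of noise-smoothed data\\ costs a logarithmic factor in dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Takhanov's sufficient dimension reduction problem with optimized regression function (SDR-ORF). Given $N$ labeled points blurred by isotropic Gaussian noise, the task is to find the $k$-dimensional subspace from which the label is predicted best.

We give a randomized algorithm, polynomial in the real-arithmetic model, that finds a subspace of dimension $O(k\log N/\varepsilon)$ whose risk is at most $1+\varepsilon$ times the $k$-dimensional optimum. There is no additive error, and the points, the labels and the noise level are arbitrary. This holds for the squared loss and the cross-entropy, and with $\varepsilon^2$ in place of $\varepsilon$ in the dimension for the classification error.

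For fixed $\varepsilon$ the order $k\log N$ cannot be improved. Unless ${\rm NP}\subseteq{\rm BPP}$, for every constant approximation ratio there is $c>0$ such that no polynomial algorithm attains it with $ck\log N$ dimensions. It is even hard to tell whether $k$ dimensions classify almost perfectly or $ck\log N$ dimensions do almost no better than a coin.
\end{abstract}

\section{Introduction}
{\em Sufficient dimension reduction} (SDR) is the supervised form of linear dimension reduction. One is given points $x_1,\dots,x_N\in\R^n$ with responses $y_1,\dots,y_N$ and looks for a few linear features from which the response can be predicted. Spectral methods such as sliced inverse regression~\cite{Li} are fast, but their guarantees need assumptions on the distribution of the points. Methods that avoid these assumptions, such as~\cite{KDR}, run a local search on a non-convex criterion.

Takhanov~\cite{T} stated SDR as an optimization task in which the subspace and the regression function are chosen together and nothing is assumed about the data. For a loss function $\mathcal L$, a noise level $\upsilon>0$ and a subspace $W$ with orthogonal projector $P_W$, put
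\begin{equation}\label{task}
J(W)=\inf_g\frac1N\sum_{i=1}^N\E_{\xi\sim\mathcal N(0,\upsilon^2I)}\,\mathcal L\big(y_i,g(P_W(x_i+\xi))\big),
\qquad J_k^\ast=\min_{\dim V\le k}J(V).
\end{equation}
Finding a minimizer is the task that he calls SDR-ORF. The number $J(W)$ is also the exact Bayes risk, after projection, of an equally weighted Gaussian mixture whose components have a common covariance and are grouped into classes in any way. The paper~\cite{T} proves an approximation ratio for one of its unsupervised tasks. For SDR-ORF it proposes an alternating scheme and supports it by experiments. We determine what can be guaranteed for this task, up to a factor in the dimension that depends only on the accuracy.

{\bf An approximate algorithm.} Theorem~\ref{main} gives a randomized algorithm that uses polynomially many real-arithmetic operations and returns a subspace $W$ with
\[
J(W)\le(1+\varepsilon)J_k^\ast,\qquad \dim W=O(k\log N/\varepsilon).
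\]
It covers both losses used in~\cite{T}, the squared loss and the cross-entropy. For the classification error the dimension is $O(k\log N/\varepsilon^2)$. The error is purely relative, so the guarantee keeps its force when $J_k^\ast$ is exponentially small. The dimension does not depend on $n$, on $\upsilon$ or on the scale of the data.

{\bf A matching lower bound.} Theorem~\ref{hard} shows that for every $\eta\in(0,1/4)$ there is $c>0$ for which two cases are NP-hard to distinguish under randomized reductions. In the first, some $k$-dimensional subspace has classification error at most $\eta$. In the second, every subspace of dimension at most $ck\log N$ has error at least $1/2-\eta$. This holds for every $k$, starting from $k=1$, with the same $c$. So the logarithmic factor in the dimension is necessary unless ${\rm NP}\subseteq{\rm BPP}$. The slack $\varepsilon$ is hard to remove too: for the squared loss, removing it would give a polylogarithmic approximation for the densest subgraph of a prescribed size (Theorem~\ref{slack}).

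{\bf The method.} The gradient of $J$ is a poor guide, because directions may be useless separately and useful together. We look instead at the pairs of points with different responses that are confused after projection to $W$, and at the second moment matrix $G$ of their differences. If $W$ is worse than an optimal subspace $V$, then $G$ has noticeable mass on what $V$ adds to $W$. On the other hand, confused points are close in $W$. After a preliminary step this bounds the mass of $G$ on $W$ by $O(\log N)$.

The ellipsoid method mixes such matrices into one that has small trace on its leading eigenvectors and is correlated with $V$. This matrix is used to stretch a metric, which is shrunk whenever it has too many long axes. A determinant potential shows that a nearly optimal subspace must be met along the way.

{\bf The structure of the paper.} Section~\ref{prel} fixes notation. Section~\ref{confusion} studies the confused pairs, and Section~\ref{reduction} uses them to reduce~\eqref{task} to a problem of linear algebra. Section~\ref{alg} contains the algorithm and Section~\ref{hardness} the lower bounds. Auxiliary proofs are collected in the appendix.

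\subsection{Related work}
Discriminant projections for classes modeled by Gaussian mixtures go back to~\cite{HT}. Hamsici and Martinez~\cite{HM} study the Bayes optimal projection when every class is a single Gaussian. Chen et al.~\cite{Chen} maximize the mutual information between the label and a noisy projection by gradient ascent. We are not aware of a published worst-case approximation ratio for~\eqref{task}.

Chandrasekaran et al.~\cite{CKKMS} compete with the best low-dimensional classifier under Gaussian perturbation, which is a population form of the same benchmark. For sub-Gaussian or bounded inputs they reach additive error $\varepsilon$ in time exponential in a power of $1/(\upsilon\varepsilon)$. Diakonikolas et al.~\cite{DKKTZ} reduce the dimension with additive error when the inputs are Gaussian and labels can be queried. Those results concern fresh examples and ours concern the objective~\eqref{task}, so they are not directly comparable.

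The closest algorithms preserve pairwise distances. SqueezeFit~\cite{MMV} is a semidefinite relaxation for keeping differently labeled points apart. Grant, Hegde and Indyk~\cite{GHI} round a related relaxation by a random projection. Our preliminary step and Lemma~\ref{round} follow these ideas. By themselves they give a ratio of $O(N^2)$ for~\eqref{task}.

Weighting pairs of hypotheses from different classes is a device from Bayesian active learning~\cite{GKR}. Extracting a convex combination from a run of the ellipsoid method follows~\cite{CV}. Our shrinking step is a multiplicative analogue of Frequent Directions~\cite{Lib}, and determinant potentials are standard in rescaling algorithms~\cite{DVZ}.

The lower bound starts from the label cover theorem of~\cite{DS} and uses a three-sign test in the manner of H\aa stad~\cite{Has}. As in~\cite{FGRW}, the random strings of the test become data points. The logarithm appears for a reason similar to that in set cover~\cite{LY}, here through a uniform version of Wyner's soft covering lemma~\cite{Wyn}.

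\section{Preliminaries and notations}\label{prel}
Logarithms are natural. We write $A\preceq B$ if $B-A$ is positive semidefinite, $\|A\|$ for the operator norm and $\TV$ for the total variation distance. Put
\[
\mathcal C_r=\{A:\ 0\preceq A\preceq I,\ \Tr A\le r\}.
\]
For $G\succeq0$, the Ky Fan norm $\|G\|_{(m)}$ is the sum of the $m$ largest eigenvalues. It equals $\max_{C\in\mathcal C_m}\Tr(GC)$.

After dividing the points by $\upsilon$ we may take $\upsilon=1$. Put $d_{ij}=x_i-x_j$. We assume that the responses are not all equal, since otherwise $J=0$. We consider three losses.
\begin{itemize}
\item The {\em squared loss} $(y-a)^2$ for real responses. Here we put $\omega_{ij}=(y_i-y_j)^2$.
\item The {\em cross-entropy} $-\log a_y$, where $a$ is a probability vector on a finite set of classes.
\item The {\em classification error} $\mathbf 1[y\ne a]$.
\end{itemize}
For the last two we put $\omega_{ij}=\mathbf 1[y_i\ne y_j]$.

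Let $\iota$ be uniform on $\{1,\dots,N\}$. For $A\succeq0$ let $Z_A=A^{1/2}x_\iota+\xi$ with standard Gaussian $\xi$, and let $J(A)$ be the Bayes risk of predicting $y_\iota$ from $Z_A$. This is a continuous function of $A$, and $J(W)=J(P_W)$. Suppose that $Z_A$ and $Z_M$ have independent noises. Then $A^{1/2}Z_A+M^{1/2}Z_M$ is a sufficient statistic with conditional law $\mathcal N((A+M)x_\iota,A+M)$. Hence the pair $(Z_A,Z_M)$ has Bayes risk $J(A+M)$. In particular,
\begin{equation}\label{mono}
A\preceq A'\quad\Longrightarrow\quad J(A')\le J(A).
\end{equation}

For a subspace $W$, let $\phi_i$ be the density on $W$ of $P_W(x_i+\xi)$. The posterior probability of $\iota=i$ is $\phi_i/\sum_l\phi_l$, so the optimal $g$ in~\eqref{task} is explicit once $W$ is known. In~\cite{T} the regression function (or the logit) is a Schwartz function on $W$. By density this gives the same infimum.

Running times of our algorithm are counted in real arithmetic. Elementary functions, the Gaussian distribution function, Gaussian and uniform samples, and symmetric eigendecompositions are treated as exact, and we do not track bit lengths. We use the ellipsoid method in its standard form~\cite{GLS}.

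The following lemma, proved in Appendix~\ref{appA}, turns a matrix into a subspace without shortening any of a given list of vectors.

\begin{lemma}\label{round}
Given $A\in\mathcal C_r$ and at most $N^2$ vectors $d$, one can find in expected polynomial time a subspace ${\rm Round}(A)$ of the range of $A$, of dimension $O(r+\log N)$, such that $|P_{{\rm Round}(A)}d|^2\ge d^TAd$ for all the given vectors.
\end{lemma}

\section{Confusion weights}\label{confusion}
Fix a subspace $W$. After observing $P_W(x_\iota+\xi)$, draw a second index $\iota'$ from the posterior. Given the observation, $\iota$ and $\iota'$ are independent and identically distributed. The {\em confusion weights} of $W$ are
\[
\pi_{ij}(W)=\omega_{ij}\Pr[\iota=i,\iota'=j]=\frac{\omega_{ij}}N\int_W\frac{\phi_i\phi_j}{\sum_l\phi_l},
\qquad \Gamma(W)=\sum_{i,j}\pi_{ij}(W).
\]
For the squared loss $\Gamma(W)=2J(W)$. For classes with posterior probabilities $q_y$ we have $\Gamma(W)=\E(1-\sum_yq_y^2)$, and
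\begin{equation}\label{gini}
1-\max_yq_y\ \le\ 1-\sum_yq_y^2\ \le\ \min\Big\{2(1-\max_yq_y),\ -\sum_yq_y\log q_y\Big\}.
\end{equation}
Thus $\Gamma(W)\le2J(W)$ for all three losses.

An additional observation can help only by separating confused pairs. The next lemma makes this quantitative, relative to the current risk.

\begin{lemma}\label{gain}
Let $M\succeq0$ and $\Delta=\Gamma(W)^{-1}\sum_{i,j}\pi_{ij}(W)\,d_{ij}^TMd_{ij}$. Then $J(W)-J(P_W+M)$ is at most $\Delta J(W)$ for the squared loss and the cross-entropy, and at most $2\sqrt\Delta\,J(W)$ for the classification error.
\end{lemma}

\begin{proof}
Condition on the observation in $W$ and let $p$ be the posterior of $\iota$. Let $\psi_i$ be the density of $Z_M$ given $\iota=i$. Put $\bar\psi=\sum_ip_i\psi_i$ and $s_{ij}=d_{ij}^TMd_{ij}$. For Gaussian densities,
\[
\int(\sqrt{\psi_i}-\sqrt{\psi_j})^2=2(1-e^{-s_{ij}/8})\le\frac{s_{ij}}4,\qquad
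\KL(\psi_i\|\psi_j)=\frac{s_{ij}}2,\qquad \int|\psi_i-\psi_j|\le\sqrt{s_{ij}}.
\]
We bound the decrease of the conditional risk caused by observing $Z_M$.

For the squared loss the decrease is $\int h^2/\bar\psi$, where $\bar y=\sum_ip_iy_i$ and
\[
h=\sum_ip_i(y_i-\bar y)\psi_i=\frac12\sum_{i,j}p_ip_j(y_i-y_j)(\psi_i-\psi_j).
\]
Since $\sum_{i,j}p_ip_j(\sqrt{\psi_i}+\sqrt{\psi_j})^2\le4\bar\psi$, the Cauchy--Schwarz inequality gives
$h^2\le\bar\psi\sum p_ip_j\omega_{ij}(\sqrt{\psi_i}-\sqrt{\psi_j})^2$. So the decrease is at most $\frac14\sum p_ip_j\omega_{ij}s_{ij}$.

For the cross-entropy, let $q_y$ be the probability of class $y$ and $f_y$ the density of $Z_M$ within that class. The decrease is the mutual information between the class and $Z_M$. By the joint convexity of $\KL$,
\[
\sum_yq_y\KL(f_y\|\bar\psi)\le\sum_{y\ne y'}q_yq_{y'}\KL(f_y\|f_{y'})\le\frac12\sum_{i,j}p_ip_j\omega_{ij}s_{ij}.
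\]

For the classification error, let $q'$ be the class posterior after $Z_M$ is observed. The decrease is
\[
\E\max_yq'_y-\max_yq_y\le\sum_y\E|q'_y-q_y|
=\sum_y\int\Big|\sum_{i:y_i=y}\ \sum_{j:y_j\ne y}p_ip_j(\psi_i-\psi_j)\Big|
\le\sum_{i,j}p_ip_j\omega_{ij}\sqrt{s_{ij}}.
\]

Averaging over the observation in $W$ turns $p_ip_j\omega_{ij}$ into $\pi_{ij}$. The three bounds become $\Gamma\Delta/4$, $\Gamma\Delta/2$ and, by Jensen's inequality, at most $\Gamma\sqrt\Delta$. It remains to use $\Gamma\le2J$.
\end{proof}

Up to a polynomial factor, the risk is determined by the most confusable pair. Put
\[
\rho(t)=\frac{e^{-t/8}}{\sqrt{1+t}},\qquad U(A)=\frac1N\max_{i,j}\ \omega_{ij}\,\rho(d_{ij}^TAd_{ij}),\qquad U(W)=U(P_W).
\]

\begin{lemma}\label{pairs}
There is an absolute constant $C_0\ge1$ such that, for every subspace $W$,
\begin{equation}\label{sandwich}
U(W)/C_0\le\Gamma(W)\le2J(W)\le C_0N^2U(W).
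\end{equation}
Moreover, with probability $1-\beta$ and in expected time polynomial in $n,N,1/\varepsilon,\log(1/\beta)$, one can compute $J(W)$ with relative error $\varepsilon/8$, together with numbers $w_{ij}$ such that
\begin{equation}\label{weights}
\frac{\pi_{ij}(W)}{\Gamma(W)}\le w_{ij}\le4C_0^2\,\frac{\omega_{ij}\,\rho(|P_Wd_{ij}|^2)}{N\,U(W)},\qquad\sum_{i,j}w_{ij}\le4.
\end{equation}
\end{lemma}

The proof, by importance sampling between pairs of points, is in Appendix~\ref{appA}.

\section{Reduction of the optimization problem to a search problem}\label{reduction}
The function $\log U(A)$ is convex, being a maximum of convex functions. Its Lipschitz constant in the Frobenius norm is at most $\max|d_{ij}|^2$. By the ellipsoid method we find $A_0\in\mathcal C_k$ with $U(A_0)\le2\min_{\mathcal C_k}U$. We put $W_0={\rm Round}(A_0)$, applying Lemma~\ref{round} to the vectors $d_{ij}$. Then $\dim W_0=O(k+\log N)$. If $V$ is an optimal subspace in~\eqref{task}, then by~\eqref{sandwich}
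\begin{equation}\label{base}
U(W_0)\le U(A_0)\le2U(V)\le4C_0J_k^\ast.
\end{equation}

From now on we work in $\mathcal E=W_0^\perp$. Put $\bar d_{ij}=P_{\mathcal E}d_{ij}$ and $\bar V=P_{\mathcal E}V$, so that $\dim\bar V\le k$. To {\em query} a subspace $S\subseteq\mathcal E$ means to compute the numbers~\eqref{weights} for $W=W_0\oplus S$ and to form
\[
G_S=\sum_{i,j}w_{ij}\,\bar d_{ij}\bar d_{ij}^T .
\]
Until the proof of Theorem~\ref{main} we assume that these computations succeed. Then $\|G_S\|\le D$, where $D=1+4\max|d_{ij}|^2$.

Fix $\varepsilon\in(0,1]$ and call $S$ {\em good} if $J(W_0\oplus S)\le(1+\varepsilon/4)J_k^\ast$. Put $\delta=\varepsilon/5$ for the squared loss and the cross-entropy, and $\delta=\varepsilon^2/100$ for the classification error. Finally, put
\[
\ell=1+64\log(128C_0^4N^4)=O(\log N).
\]

\begin{lemma}\label{oracle}
If $S$ is not good, then
\begin{itemize}
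\item[(a)] $\Tr(G_SP_S)\le\ell$;
\item[(b)] $\Tr(G_SM)\ge\delta$ for every $M\succeq0$ on $\mathcal E$ such that $P_S+M\succeq P_{\bar V}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $W=W_0\oplus S$ and $s_{ij}=|P_S\bar d_{ij}|^2$. Since $J(W)\ge J_k^\ast$, inequalities~\eqref{sandwich} and~\eqref{base} give $U(W_0)\le2C_0^2N^2U(W)$. We have $|P_Wd_{ij}|^2=|P_{W_0}d_{ij}|^2+s_{ij}$ and $\rho(t+s)\le\rho(t)e^{-s/8}$. Therefore~\eqref{weights} yields
\[
w_{ij}\le4C_0^2\,\frac{U(W_0)}{U(W)}\,e^{-s_{ij}/8}\le8C_0^4N^2e^{-s_{ij}/8}.
\]
Now $\Tr(G_SP_S)=\sum w_{ij}s_{ij}$. Put $s_0=16\log(128C_0^4N^4)$. The terms with $s_{ij}\le s_0$ contribute at most $4s_0$. Since $se^{-s/8}\le16e^{-s/16}$, the others contribute at most $128C_0^4N^4e^{-s_0/16}=1$. This proves (a).

For $M$ as in (b) we have $P_W+M\succeq P_{W_0}+P_{\bar V}=P_{W_0+V}\succeq P_V$. By~\eqref{mono},
\[
J(W)-J(P_W+M)\ge J(W)-J_k^\ast\ge\frac\varepsilon5J(W).
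\]
Lemma~\ref{gain} gives $\Delta\ge\delta$, and~\eqref{weights} gives $\Tr(G_SM)\ge\Delta$.
\end{proof}

It remains to query subspaces of small dimension in such a way that (a) and (b) cannot hold for all of them. The subspace $\bar V$ is unknown, so (b) cannot be tested.

\section{An approximate algorithm for the SDR-ORF}\label{alg}
Put $m=\lceil30k\ell/\delta\rceil$. If $m\ge\dim\mathcal E$ we may return $\R^n$, so assume $m<\dim\mathcal E$. All matrices in this section act on $\mathcal E$.

\subsection{Mixing the confusion matrices}
Property (a) bounds $G_S$ only on $S$. A mixture of such matrices can be bounded on all $m$-dimensional subspaces at once.

\begin{lemma}\label{mix}
Let $T\subseteq\mathcal E$ have dimension at most $m$, and let $K$ be symmetric with $K^2\preceq2I$. In expected time polynomial in $n,N,\log D$, and with $O(n^4\log n)$ queries, one can find either a queried subspace that violates (a), or a convex combination $\bar G$ of the queried matrices with
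\[
\|K\bar GK\|_{(m)}\le5\ell .
\]
All queried subspaces contain $T$ and have dimension $O(m)$.
\end{lemma}

\begin{proof}
For $C\in\mathcal C_m$ we have $KCK/2\in\mathcal C_m$. Apply Lemma~\ref{round} to the vectors $\bar d_{ij}$ and put $S(C)=T+{\rm Round}(KCK/2)$. Its dimension is $O(m+\log N)=O(m)$. If $S=S(C)$ violates (a), we stop. Otherwise
\begin{equation}\label{cut}
\Tr(KG_SK\,C)=\sum_{i,j}w_{ij}\,\bar d_{ij}^TKCK\bar d_{ij}\le2\Tr(G_SP_S)\le2\ell.
\end{equation}
If $KG_SK=0$ we may also stop, with $\bar G=G_S$.

Run the central-cut ellipsoid method in the space of symmetric matrices. Start from the Frobenius ball of radius $\sqrt n$, which contains $\mathcal C_m$. If the current center $C$ lies outside $\mathcal C_m$, cut by a half-space that contains $\mathcal C_m$. If $C\in\mathcal C_m$, query $S=S(C)$ and keep the half-space $\{C':\Tr(KG_SK(C'-C))\ge0\}$. By~\eqref{cut}, the ellipsoid always contains every $C'\in\mathcal C_m$ that has $\Tr(KG_SK\,C')\ge2\ell$ for all $S$ queried so far. After $O(n^4\log n)$ steps its volume is less than that of a ball of radius $1/(4n)$.

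Suppose that some $C^\ast\in\mathcal C_m$ has $\Tr(KG_SK\,C^\ast)\ge4\ell$ for all queried $S$. Since $KG_SK\succeq0$, the final ellipsoid then contains $\frac12(C^\ast+\mathcal C_m)$. But $\mathcal C_m$ contains the ball of radius $1/(2n)$ around $I/(2n)$, which contradicts the bound on the volume.

So no such $C^\ast$ exists. By the minimax theorem, some convex combination $\bar G$ of the queried matrices has $\max_{C\in\mathcal C_m}\Tr(K\bar GK\,C)\le4\ell$. We minimize the convex function $\|K\bar GK\|_{(m)}$ of the coefficients with additive error $\ell$.
\end{proof}

\subsection{The rescaling scheme}
Algorithm~\ref{scheme} maintains a matrix $H\succeq I$. Its leading eigenvectors are included in every query.

\begin{algorithm}[ht]
\caption{The rescaling scheme for the SDR-ORF}\label{scheme}
\begin{algorithmic}
\State Compute $W_0$. Set $H\gets I$. Let $t_\ast$ be the least positive integer with $t_\ast>m\log(1+t_\ast D)$.
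\For{$t=1,\dots,t_\ast$}
\State $T\gets$ the span of the eigenvectors of $H$ with eigenvalues at least $2$
\State $B\gets H^{-1}P_T+(I-P_T)$, \quad $K\gets H^{1/2}B$
\State Apply Lemma~\ref{mix} to $T,K$ and obtain $\bar G$ (leave the loop if a query violates (a))
\State $F\gets$ the spectral decomposition of $K\bar GK$ truncated to its $m$ largest eigenvalues
\State $X\gets F/(5\ell)$, \quad $H\gets H^{1/2}(I+X)H^{1/2}$ \Comment{stretching}
\While{$H$ has more than $m$ eigenvalues that are at least $2$}
\State Replace every eigenvalue $h$ of $H$ by $\max\{1,h/2\}$ \Comment{shrinking}
\EndWhile
\EndFor
\State {\bf Output:} among all queried $S$, the subspace $W_0\oplus S$ with the least estimated risk
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{search}
At least one subspace queried by Algorithm~\ref{scheme} is good.
\end{lemma}

\begin{proof}
Suppose not. By Lemma~\ref{oracle}, all queries satisfy (a) and (b), so all $t_\ast$ rounds are carried out. Also $\bar V\ne\{0\}$, since otherwise $M=0$ would violate (b). Let the columns of $O$ form an orthonormal basis of $\bar V$, and define
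\[
\Psi(H)=-\log\det(O^TH^{-1}O).
\]
Then $\Psi(I)=0$ and $\Psi(H)\le k\log\|H\|$. We show that $\Psi$ grows at least linearly in $t$, while $\|H\|$ grows at most linearly.

{\em Step 1: $X$ is correlated with $\bar V$.} Consider one round. The matrices $H,B,K$ commute, and a look at their eigenvalues gives
\begin{equation}\label{BK}
H^{-1}\preceq B\preceq I,\qquad I-B\preceq P_T,\qquad K^2\preceq2I,\qquad\|HB\|\le2.
\end{equation}
Put $Y=H^{-1/2}O(O^TH^{-1}O)^{-1/2}$. Its columns are orthonormal, so $\Pi=YY^T$ is a projector of rank at most $k$. Put
\[
M=K\Pi K=BO(O^TH^{-1}O)^{-1}O^TB\ \succeq\ BO(O^TBO)^{-1}O^TB.
\]
For every $x\in\mathcal E$,
\[
x^T(B-M)x\le\min_{v\in\bar V}(x-v)^TB(x-v)\le\min_{v\in\bar V}|x-v|^2=x^T(I-P_{\bar V})x.
\]
Hence $P_{\bar V}\preceq I-B+M\preceq P_T+M$. Every subspace queried in this round contains $T$, so (b) applies to all of them with this same $M$. Averaging gives $\Tr(K\bar GK\,\Pi)\ge\delta$.

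By Lemma~\ref{mix}, $\Tr F\le5\ell$ and $0\preceq K\bar GK-F\preceq(5\ell/m)I$. Therefore
\begin{equation}\label{corr}
X\succeq0,\qquad\Tr X\le1,\qquad\Tr(X\Pi)\ge\frac\delta{5\ell}-\frac km.
\end{equation}

{\em Step 2: stretching.} Let $H'=H^{1/2}(I+X)H^{1/2}$. Since $0\preceq X\preceq I$, we have $(I+X)^{-1}\preceq I-X/2$. Using $-\log\det Z\ge\Tr(I-Z)$ for $Z\succ0$, we get
\[
\Psi(H')-\Psi(H)=-\log\det\big(Y^T(I+X)^{-1}Y\big)\ge\frac12\Tr(X\Pi)\ge\frac\delta{10\ell}-\frac k{2m}.
\]
At the same time $\log\det H'-\log\det H\le\Tr X\le1$. Finally, $F\preceq K\bar GK$ and $H^{1/2}K=HB$, so by~\eqref{BK}
\[
H'-H\preceq\frac1{5\ell}(HB)\bar G(HB)\preceq DI.
\]

{\em Step 3: shrinking.} A shrinking step replaces $H$ by a matrix that lies between $H/2$ and $H$ and is at least $I$. It lowers $\Psi$ by at most $k\log2$ and lowers $\log\det H$ by at least $m\log2$. The quantity $\log\det H$ starts at $0$, stays nonnegative and gains at most $1$ per round. So the first $t$ rounds contain at most $t/(m\log2)$ shrinking steps, and together they lower $\Psi$ by at most $tk/m$.

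After $t$ rounds we thus have $\|H\|\le1+tD$ and
\[
k\log(1+tD)\ge\Psi(H)\ge t\Big(\frac\delta{10\ell}-\frac{3k}{2m}\Big)\ge\frac{tk}m,
\]
because $\delta/(10\ell)\ge3k/m$. For $t=t_\ast$ this is a contradiction.
\end{proof}

\begin{theorem}\label{main}
Let the dataset, the noise level $\upsilon>0$, the dimension $1\le k\le n$ and $\varepsilon\in(0,1]$ be arbitrary. With probability at least $2/3$, Algorithm~\ref{scheme} returns a subspace $W$ with
\[
J(W)\le(1+\varepsilon)J_k^\ast .
\]
Its dimension is $O(k\log N/\varepsilon)$ for the squared loss and the cross-entropy, and $O(k\log N/\varepsilon^2)$ for the classification error, with absolute constants. The number of real-arithmetic operations is polynomial in $n$, $N$, $1/\varepsilon$ and $\log(2+\max_{i,j}|x_i-x_j|/\upsilon)$.
\end{theorem}

\begin{proof}
We have $t_\ast=O(m\log(mD))$, so the number of queries has a polynomial bound known in advance. Choose $\beta$ in Lemma~\ref{pairs} so that all estimates succeed with probability at least $5/6$. The expected running time up to the first failure is polynomial. Stopping after six times this bound adds at most $1/6$ to the probability of failure.

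Every candidate has dimension $\dim W_0+O(m)=O(k\log N/\delta)$. By Lemma~\ref{search} one candidate is good. The selected one therefore satisfies
\[
J(W)\le\frac{1+\varepsilon/8}{1-\varepsilon/8}\Big(1+\frac\varepsilon4\Big)J_k^\ast\le(1+\varepsilon)J_k^\ast.\qedhere
\]
\end{proof}

\section{Hardness of the SDR-ORF}\label{hardness}
\subsection{The logarithmic factor is necessary}
A {\em label cover} instance consists of a bipartite multigraph with sides $\mathsf U,\mathsf V$ and edges $\mathsf E$, an alphabet $\Sigma$, and for every edge $e=(u,v)$ a map $h_e:\Sigma_e\to\Sigma$ with $\Sigma_e\subseteq\Sigma$. A labeling $\lambda$ of the vertices satisfies $e$ if $\lambda(u)\in\Sigma_e$ and $h_e(\lambda(u))=\lambda(v)$. The {\em value} is the largest fraction of edges satisfied by one labeling. We use the following case of~\cite[Corollary 1.4]{DS}.

\begin{theorem}[Dinur and Steurer]\label{LC}
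For label cover instances of size $s$, with $|\mathsf E|,|\Sigma|\le s$, it is NP-hard to distinguish value $1$ from value at most $(\log s)^{-4}$.
\end{theorem}

\begin{theorem}\label{hard}
For every $\eta\in(0,1/4)$ there are $c>0$ and a randomized polynomial-time reduction with the following properties. It takes a label cover instance of size $s$ and an integer $1\le k\le s$. It produces $N\le2s^5$ integer points with balanced labels $\pm1$. For $\upsilon=1$ and the classification error,
\begin{itemize}
\item[(i)] if the value is $1$, then $J_k^\ast\le\eta$;
\item[(ii)] if the value is at most $(\log s)^{-4}$, then with probability $1-o(1)$ as $s\to\infty$, every subspace $W$ with $\dim W\le ck\log N$ has $J(W)\ge1/2-\eta$.
\end{itemize}
\end{theorem}

We need two lemmas. Fix an edge $e$ and a label $y=\pm1$. Draw independent uniform signs $r_\alpha$, $\alpha\in\Sigma_e$, and $\sigma_\beta$, $\beta\in\Sigma$. Let $\nu_{e,y}$ be the law of the sign vector
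\[
\zeta=\big((r_\alpha)_\alpha,\ (r_\alpha\sigma_{h_e(\alpha)})_\alpha,\ (y\sigma_\beta)_\beta\big).
\]
Its coordinates are distinct characters up to sign, so $\E\zeta\zeta^T=I$. The label is the product of the three coordinates indexed by $\alpha$, $\alpha$ and $h_e(\alpha)$. The first lemma says that a noisy linear image of $\zeta$ reveals the label only through such triples.

\begin{lemma}\label{triples}
Let $a_\alpha,a'_\alpha,c_\beta$ be vectors in a Euclidean space, and let $\mu_y$ be the law of
\[
\sum_{\alpha\in\Sigma_e}r_\alpha\big(a_\alpha+\sigma_{h_e(\alpha)}a'_\alpha\big)+y\sum_{\beta\in\Sigma}\sigma_\beta c_\beta+\xi,
\]
where $\xi$ is an independent standard Gaussian vector. Then
$\TV(\mu_+,\mu_-)\le3\sum_{\alpha\in\Sigma_e}|a_\alpha||a'_\alpha||c_{h_e(\alpha)}|$.
\end{lemma}

\begin{proof}
Write $\delta_a$ for the point mass at $a$. Put $\mathsf S_a=(\delta_a+\delta_{-a})/2$ and $\mathsf D_a=(\delta_a-\delta_{-a})/2$, and let $\gamma_t=\mathcal N(0,tI)$. For $\sigma=\pm1$ let $\chi_\beta^\sigma$ be the convolution of the measures $\mathsf S_{a_\alpha+\sigma a'_\alpha}$ over $\alpha\in h_e^{-1}(\beta)$. The terms that belong to different $\beta$ are independent. So $\mu_y$ is the convolution of $\gamma_1$ with the measures
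\[
\mu_{y,\beta}=\frac12\sum_{\sigma=\pm1}\delta_{y\sigma c_\beta}\ast\chi_\beta^\sigma,\qquad\beta\in\Sigma.
\]
Direct expansion gives
\[
\mu_{+,\beta}-\mu_{-,\beta}=\mathsf D_{c_\beta}\ast(\chi_\beta^+-\chi_\beta^-),\qquad
\mathsf S_{a+a'}-\mathsf S_{a-a'}=2\,\mathsf D_a\ast\mathsf D_{a'}.
\]
Replace the factors one at a time, first over $\beta$ and then over $\alpha\in h_e^{-1}(\beta)$. This yields
\[
\mu_+-\mu_-=2\sum_{\alpha\in\Sigma_e}\mathsf D_{a_\alpha}\ast\mathsf D_{a'_\alpha}\ast\mathsf D_{c_{h_e(\alpha)}}\ast\gamma_1\ast\vartheta_\alpha
\]
with probability measures $\vartheta_\alpha$. Now $\gamma_1=\gamma_{1/3}\ast\gamma_{1/3}\ast\gamma_{1/3}$, and
\[
\|\mathsf D_a\ast\gamma_{1/3}\|_{L_1}=\TV\big(\mathcal N(a,I/3),\mathcal N(-a,I/3)\big)\le\sqrt{6/\pi}\,|a|.
\]
The claim follows, since the $L_1$ norm is submultiplicative under convolution and $(6/\pi)^{3/2}<3$.
\end{proof}

The law $\nu_{e,y}$ has exponentially many atoms. The second lemma, proved in Appendix~\ref{appB}, replaces it by a polynomial sample. This is where the logarithm enters.

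\begin{lemma}\label{sample}
Fix $\theta\in(0,1)$ and let $s$ be large enough in terms of $\theta$. Let $\nu$ be a law on $\{\pm1\}^q$, $q\le3s$, with $\E\zeta\zeta^T=I$. Let $\hat\nu$ be the empirical law of $Q=s^3$ independent samples. With probability at least $1-e^{-s}$, the following holds for every linear map $A$ from $\R^q$ to a Euclidean space with $\|A\|_F^2\le\theta\log Q$: the laws of $A\zeta+\xi$ under $\zeta\sim\nu$ and under $\zeta\sim\hat\nu$ are at total variation distance at most $4\theta$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{hard}]
{\em The dataset.} Choose an integer $L\ge3$ with $3e^{-L^2/8}\le\eta$. Put $\theta=\eta/5$, $c=\theta^2/(8L^2)$ and $Q=s^3$. Delete isolated vertices. For a vertex $u$ on either side let $p_u$ be the fraction of edges incident to it, and put $n_u=\lceil p_u^{-1/2}\rceil$. Then $1\le p_un_u^2\le4$.

The coordinates form $k$ blocks. Block $b$ has the basis vectors $\mathbf e^b_0$, $\mathbf e^b_{1,u,\alpha}$, $\mathbf e^b_{2,u,\alpha}$ and $\mathbf e^b_{3,v,\beta}$, where $u\in\mathsf U$, $v\in\mathsf V$ and $\alpha,\beta\in\Sigma$. For every block $b$, edge $e=(u,v)$ and $y=\pm1$, draw $Q$ samples from $\nu_{e,y}$. Each sample gives the point
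\[
x=(k+4)L\,\mathbf e^b_0+Ln_u\sum_{\alpha\in\Sigma_e}r_\alpha\big(\mathbf e^b_{1,u,\alpha}+\sigma_{h_e(\alpha)}\mathbf e^b_{2,u,\alpha}\big)+Ln_v\,y\sum_{\beta\in\Sigma}\sigma_\beta\,\mathbf e^b_{3,v,\beta}
\]
with label $y$. Thus $N=2k|\mathsf E|Q\le2s^5\le Q^2$ for $s\ge2$.

{\em Proof of (i).} Let $\lambda$ satisfy all edges, and let $V$ be spanned by the $k$ vectors
\[
g_b=\mathbf e^b_0+\sum_{u\in\mathsf U}n_u^{-1}\big(\mathbf e^b_{1,u,\lambda(u)}+\mathbf e^b_{2,u,\lambda(u)}\big)+\sum_{v\in\mathsf V}n_v^{-1}\mathbf e^b_{3,v,\lambda(v)}.
\]
They satisfy $|g_b|^2\le4$. A point $x$ of block $b$ is orthogonal to $g_{b'}$ for $b'\ne b$. The number $g_b^Tx/L-(k+4)$ is a sum of three signs with product $y$. It lies in $\{3,-1\}$ if $y=1$ and in $\{1,-3\}$ if $y=-1$.

Suppose that $|g_b^T\xi|<L$ and that $g_{b'}^T\xi<kL$ for all $b'\ne b$. Then $g_b^T(x+\xi)$ is the largest of the $k$ features, and rounding it recovers $y$. This event fails with probability at most $2e^{-L^2/8}+ke^{-k^2L^2/8}\le3e^{-L^2/8}\le\eta$.

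{\em Proof of (ii).} With probability at least $1-2s^2e^{-s}$, all $2k|\mathsf E|$ groups of samples satisfy the conclusion of Lemma~\ref{sample}. Assume this, and take any $W$ with $\dim W\le ck\log N$.

Telling the classifier the block $b$ and the edge $e$ can only lower its error. Hence
\begin{equation}\label{reveal}
J(W)\ge\frac12-\frac12\,\E_{b,e}\TV(\hat\mu_{b,e,+},\hat\mu_{b,e,-}).
\end{equation}
Here $(b,e)$ is uniform, and $\hat\mu_{b,e,y}$ is the law of $P_W(x+\xi)$ for a random point of the group $(b,e,y)$, with the common shift $(k+4)LP_W\mathbf e_0^b$ removed. Put
\[
a_\alpha=Ln_uP_W\mathbf e^b_{1,u,\alpha},\qquad a'_\alpha=Ln_uP_W\mathbf e^b_{2,u,\alpha},\qquad c_\beta=Ln_vP_W\mathbf e^b_{3,v,\beta}.
\]
The first two families depend only on $(b,u)$ and the third only on $(b,v)$. Let $\Theta_{b,e}$ be the sum of the squared norms of these vectors over all $\alpha,\beta\in\Sigma$, and put $\tau=\theta\log Q$. Since $p_un_u^2\le4$,
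\[
\E_{b,e}\Theta_{b,e}\le\frac{4L^2}k\Tr P_W\le8L^2c\log Q=\theta\tau.
\]
Call $(b,e)$ {\em light} if $\Theta_{b,e}\le\tau$. By Markov's inequality, at most a fraction $\theta$ of the pairs are not light. For a light pair, Lemmas~\ref{sample} and~\ref{triples} give
\[
\TV(\hat\mu_{b,e,+},\hat\mu_{b,e,-})\le8\theta+3\,\Xi_{b,e},\qquad
\Xi_{b,e}=\sum_{\alpha\in\Sigma_e}|a_\alpha||a'_\alpha||c_{h_e(\alpha)}|.
\]

Fix $b$ and label the vertices independently at random. A vertex $u\in\mathsf U$ gets $\alpha$ with probability proportional to $|a_\alpha||a'_\alpha|$. A vertex $v\in\mathsf V$ gets $\beta$ with probability proportional to $|c_\beta|^2$. If all weights at a vertex vanish, its label is arbitrary. For a light pair both normalizing sums are at most $\tau$, so the Cauchy--Schwarz inequality gives
\[
\Xi_{b,e}^2\le\tau\sum_{\alpha\in\Sigma_e}|a_\alpha||a'_\alpha||c_{h_e(\alpha)}|^2\le\tau^3\Pr[e\text{ is satisfied}].
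\]
The average of the last probability over $e$ is at most $(\log s)^{-4}$. By Jensen's inequality,
\[
\E_{b,e}\TV(\hat\mu_{b,e,+},\hat\mu_{b,e,-})\le9\theta+3\tau^{3/2}(\log s)^{-2}.
\]
Since $\tau=3\theta\log s$, this is at most $10\theta$ for large $s$. By~\eqref{reveal}, $J(W)\ge1/2-5\theta=1/2-\eta$.
\end{proof}

\begin{corollary}\label{ratio}
Assume ${\rm NP}\not\subseteq{\rm BPP}$. For every $R\ge1$ there is $c>0$ such that the following holds for each of the three losses and every fixed $k\ge1$. No randomized polynomial-time algorithm finds, on all sufficiently large datasets, a subspace $W$ with $\dim W\le ck\log N$ and $J(W)\le R\,J_k^\ast$.
\end{corollary}

\begin{proof}
For labels $\pm1$, let $q\in[0,1/2]$ be the posterior probability of the less likely label. Each of the three risks has the form $\E\varphi(q)$, where $\varphi(q)$ is $4q(1-q)$, the binary entropy, or $q$. In each case $\varphi$ is concave and increasing on $[0,1/2]$, with $\varphi(0)=0$. Hence
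\[
2\varphi(1/2)\,\E q\le\E\varphi(q)\le\varphi(\E q).
\]
Choose $\eta$ so small that $R\varphi(\eta)<(1-2\eta)\varphi(1/2)$ for all three $\varphi$, and take $c$ from Theorem~\ref{hard}. In case (i) the returned subspace has risk at most $R\varphi(\eta)$. In case (ii) it has risk at least $(1-2\eta)\varphi(1/2)$. Estimating the risk by simulation separates the cases of Theorem~\ref{LC}.
\end{proof}

\subsection{The slack in the risk}
In the densest $q$-subgraph problem one looks for $q$ vertices of a graph that span as many edges as possible. Under the exponential time hypothesis it has no polynomial-time approximation with a polylogarithmic ratio~\cite{Man}.

\begin{theorem}\label{slack}
Suppose that for the squared loss a polynomial-time algorithm always finds $W$ with $\dim W\le\Lambda k$ and $J(W)\le(1+\frac1{2N})J_k^\ast$, where $\Lambda=\Lambda(N)\ge1$. Then the densest $q$-subgraph problem on graphs with $N/4$ edges has a randomized polynomial-time $O(\Lambda^2)$-approximation.
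\end{theorem}

The proof is in Appendix~\ref{appB}. So under the randomized form of that hypothesis, the factor $1/\varepsilon$ in the dimension cannot be replaced by a power of $\log(1/\varepsilon)$.

\section{Conclusions}
For any fixed relative accuracy, solving the SDR-ORF efficiently costs a factor of order $\log N$ in the dimension. With a large enough multiple of $k\log N$ dimensions, the $k$-dimensional optimum is matched within $1+\varepsilon$ on every dataset. With a small enough multiple, even a weak classifier cannot be found unless ${\rm NP}\subseteq{\rm BPP}$.

We have not determined the best dependence of the dimension on $\varepsilon$. The algorithm uses the ellipsoid method, its running time is a polynomial of high degree, and we have not tested it on data. It would be useful to know whether a first-order method on the confusion matrices has the same guarantee.

\appendix
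\section{Proofs for Sections~\ref{prel} and~\ref{confusion}}\label{appA}
\subsection{Proof of Lemma~\ref{round}}
Let $S_1$ be spanned by the eigenvectors of $A$ with eigenvalues above $1/128$, so that $\dim S_1\le128r$. Put $A'=A(I-P_{S_1})$ and $q=\lceil128r+16\log(4N^2)\rceil$. Let $F=(A')^{1/2}\Omega$, where $\Omega$ is an $n\times q$ matrix with independent standard Gaussian entries. The Chevet--Gordon inequality~\cite[Proposition 10.1]{HMT} gives
\[
\E\|F\|\le\sqrt{\Tr A'}+\sqrt{q\|A'\|}\le\tfrac14\sqrt{q/2}.
\]
So $\|F\|^2\le q/2$ with probability at least $3/4$.

For each given $d$, the variable $|F^Td|^2$ is distributed as $(d^TA'd)\chi_q^2$, and $\Pr[\chi_q^2<q/2]\le e^{-q/16}\le1/(4N^2)$. Thus with probability at least $1/2$ we have both $\|F\|^2\le q/2$ and $|F^Td|^2\ge\frac q2d^TA'd$ for all given $d$. These conditions can be checked, and we repeat the draw until they hold.

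The column space $S_2$ of $F$ is orthogonal to $S_1$, and $P_{S_2}\succeq\frac2qFF^T$. Therefore
\[
|P_{S_1\oplus S_2}d|^2\ge|P_{S_1}d|^2+d^TA'd\ge d^TAd,
\]
and we take ${\rm Round}(A)=S_1\oplus S_2$. \qed

\subsection{Proof of Lemma~\ref{pairs}}
We write $\asymp$ for equality up to absolute constant factors. Fix $i,j$ and put $t=|P_Wd_{ij}|^2$ and $u=\log(\phi_j/\phi_i)$. The function $\sqrt{\phi_i\phi_j}$ is $e^{-t/8}$ times the standard Gaussian density centered at $P_W(x_i+x_j)/2$. Under that density $u\sim\mathcal N(0,t)$. Hence for $a\in\{1/4,1/2\}$ and $g\sim\mathcal N(0,1)$,
\begin{equation}\label{overlap}
\int\sqrt{\phi_i\phi_j}\,e^{-a|u|}=e^{-t/8}\,\E e^{-a\sqrt t|g|}\asymp\rho(t).
\end{equation}
For $a=1/2$ the integrand is $\min(\phi_i,\phi_j)$. For $a=1/4$ we denote it by $\kappa_{ij}$.

{\em Lower bound.} Let $Y_i=y_i$ for the squared loss. For classes, let $Y_i$ be the indicator vector of the class divided by $\sqrt2$. Then $\omega_{ij}=|Y_i-Y_j|^2$ and
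\[
\Gamma(W)=\frac2N\int\sum_l\phi_l\,|Y_l-\bar Y|^2,
\]
where $\bar Y$ is the posterior mean. For $i\ne j$, the terms $l=i,j$ add up to at least $\frac12\omega_{ij}\min(\phi_i,\phi_j)$. With~\eqref{overlap} this gives $\Gamma(W)\ge U(W)/C_0$.

{\em Upper bounds.} Since $\phi_i\phi_j/\sum_l\phi_l\le\min(\phi_i,\phi_j)\le\kappa_{ij}$, we have
\begin{equation}\label{pibound}
\pi_{ij}(W)\le C_0\,\omega_{ij}\,\rho(|P_Wd_{ij}|^2)/N.
\end{equation}
Put $\kappa=\frac2N\sum_{i,j}\omega_{ij}\kappa_{ij}$. By~\eqref{overlap}, $\int\kappa=O(N^2U(W))$.

The risk $J(W)$ is the integral over $W$ of an explicit function, the conditional risk times the density of the observation. We claim that this function is at most $\kappa$. For the squared loss and the classification error it is at most the integrand of $\Gamma(W)$, by~\eqref{gini} in the second case. For the cross-entropy it equals
\[
\frac1N\sum_i\phi_i\log\frac{\sum_l\phi_l}{\sum_{l:y_l=y_i}\phi_l}\ \le\ \frac1N\sum_{i,j}\omega_{ij}\,\phi_i\log\Big(1+\frac{\phi_j}{\phi_i}\Big)\ \le\ \kappa.
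\]
The last step uses $e^{-u/2}\log(1+e^u)\le(1+|u|)e^{-|u|/2}\le2e^{-|u|/4}$. This proves the claim and~\eqref{sandwich}.

{\em Estimation.} The integral of $\kappa_{ij}$ is expressed through the Gaussian distribution function. The probability density proportional to $\kappa_{ij}$ is Gaussian in the directions orthogonal to $P_Wd_{ij}$. Along that vector it is proportional to $e^{-g^2/2-\sqrt t|g|/4}$. It can be sampled by rejection, with constant acceptance probability, from a Gaussian law if $t\le1$ and from a Laplace law if $t>1$. So we can sample from $\kappa/\int\kappa$.

The integrands of $J(W)$ and of all $\pi_{ij}(W)$ lie between $0$ and $\kappa$. By Hoeffding's inequality, polynomially many samples give, with probability $1-\beta$, an estimate of $J(W)$ with error at most $\varepsilon U(W)/(16C_0)\le\varepsilon J(W)/8$, and estimates $\hat\pi_{ij}$ with
\[
|\hat\pi_{ij}-\pi_{ij}(W)|\le b,\qquad b=\frac{U(W)}{2C_0N^2}\le\frac{\Gamma(W)}{2N^2}.
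\]
Then $\hat\Gamma=\sum\hat\pi_{ij}$ lies between $\Gamma(W)/2$ and $3\Gamma(W)/2$. Put
\[
w_{ij}=\frac2{\hat\Gamma}\min\Big\{\hat\pi_{ij}+b,\ \ C_0\,\omega_{ij}\,\rho(|P_Wd_{ij}|^2)/N\Big\}.
\]
By~\eqref{pibound} both entries of the minimum are at least $\pi_{ij}(W)$, which gives the lower bound in~\eqref{weights}. The upper bound follows from $\hat\Gamma\ge U(W)/(2C_0)$. Finally, $\sum w_{ij}\le2(\hat\Gamma+N^2b)/\hat\Gamma\le4$. \qed

\section{Proofs for Section~\ref{hardness}}\label{appB}
\subsection{Proof of Lemma~\ref{sample}}
Let $\tau=\theta\log Q$, and let $\Phi(A)$ be the total variation distance in question. It depends only on $A^TA$, so we may assume $A\in\R^{q\times q}$.

Fix $A$ with $\|A\|_F^2\le\tau$. Let $f(\zeta,z)=\exp(z^TA\zeta-|A\zeta|^2/2)$ be the density of $A\zeta+\xi$ with respect to the standard Gaussian law $\gamma$. If $\zeta_1,\dots,\zeta_Q$ are the samples, then
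\[
\Phi(A)=\frac12\,\E_{z\sim\gamma}\Big|\frac1Q\sum_{i=1}^Qf(\zeta_i,z)-\E_{\zeta\sim\nu}f(\zeta,z)\Big|.
\]
Split $f$ into $f\mathbf 1[f\le\sqrt Q]$ and $f\mathbf 1[f>\sqrt Q]$. The first part has second moment at most $\sqrt Q$ under $\nu\otimes\gamma$, so it contributes at most $Q^{-1/4}/2$ to $\E\Phi(A)$. The second part contributes at most
\[
\E_{\nu\otimes\gamma}f\mathbf 1[f>\sqrt Q]
=\Pr\Big[\frac{|A\zeta|^2}2+\xi^TA\zeta>\frac{\log Q}2\Big]
\le\frac{\tau+2\sqrt\tau}{\log Q}=\theta+o(1).
\]
Here we used Markov's inequality and $\E|A\zeta|^2=\|A\|_F^2\le\tau$. Thus $\E\Phi(A)\le2\theta$ for large $s$. Changing one sample changes $\Phi(A)$ by at most $1/Q$. By McDiarmid's inequality, $\Pr[\Phi(A)>3\theta]\le e^{-2\theta^2Q}$.

Since $\TV(\mathcal N(a,I),\mathcal N(a',I))\le|a-a'|/2$ and $|\zeta|=\sqrt q$, we have $|\Phi(A)-\Phi(A')|\le\sqrt q\,\|A-A'\|_F$. The ball $\|A\|_F\le\sqrt\tau$ has a $(\theta/\sqrt q)$-net with at most $(1+2\sqrt{\tau q}/\theta)^{q^2}=e^{O(s^2\log s)}$ points. As $Q=s^3$, a union bound over the net shows that for large $s$, with probability at least $1-e^{-s}$, we have $\Phi\le4\theta$ on the whole ball. \qed

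\subsection{Proof of Theorem~\ref{slack}}
Let $q\ge2$, and let $\mu\ge1$ be the largest number of edges spanned by $q$ vertices. Let $N$ be four times the number of edges, and put $k=q+1$. Use one coordinate for each vertex and one more coordinate $\mathbf e_0$. The edge $uv$ with number $j$ gives four points
\[
4Nj\,\mathbf e_0+\sigma\mathbf e_u+\sigma'\mathbf e_v,\qquad\sigma,\sigma'=\pm1,
\]
with responses $\sigma\sigma'$. Take $\upsilon=1$.

Project onto $\mathbf e_0$ and an optimal set of vertices. Rounding the coordinate $z_0$ identifies the edge, except with probability $2e^{-2N^2}$. If the edge lies in the set, predict $g\cdot{\rm sign}(z_uz_v)$, where $g=\Pr[|\mathcal N(0,1)|\le1]^2$. Otherwise predict $0$. A correctly identified edge of the set has loss $1-g^2$, and $g^2>0.21$. Hence $J_k^\ast\le1-4\mu/(5N)$, and the returned subspace satisfies
\begin{equation}\label{dks}
1-J(W)\ge\frac{4\mu}{5N}-\frac1{2N}\ge\frac{3\mu}{10N}.
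\end{equation}

To bound $1-J(W)$ from above, reveal the edge $uv$ and remove the shift along $\mathbf e_0$. The observation is $z=\sigma a+\sigma'b+\xi$, where $a=P_W\mathbf e_u$ and $b=P_W\mathbf e_v$. The log-likelihood ratio of the two responses is
\[
-2a^Tb+\log\cosh(a^Tz+b^Tz)-\log\cosh(a^Tz-b^Tz).
\]
The function $\log\cosh(s+t)-\log\cosh(s-t)$ vanishes on both axes, and its mixed derivative lies in $[0,2]$. So its absolute value is at most $2|st|$. The posterior mean of $y$ is the hyperbolic tangent of half the log-likelihood ratio, which gives
\[
|\E[y\mid z]|\le|a||b|+|a^Tz||b^Tz|.
\]
Since $|a|,|b|\le1$, its second moment is $O(|a|^2|b|^2)$. Put $p_u=|P_W\mathbf e_u|^2$. We obtain $1-J(W)=O(N^{-1}\sum_{uv}p_up_v)$, where the sum is over the edges. By~\eqref{dks}, $\sum_{uv}p_up_v=\Omega(\mu)$.

We have $\sum_up_u\le\Lambda k$. Make $q$ independent draws, each of which gives the vertex $u$ with probability $p_u/(\Lambda k)$ and gives no vertex with the remaining probability. Divide the draws into two groups, each of size between $k/4$ and $k$. A group contains $u$ with probability at least $p_u/(8\Lambda)$. So the drawn vertices span, in expectation, at least $\sum_{uv}p_up_v/(64\Lambda^2)=\Omega(\mu/\Lambda^2)$ edges. \qed

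\end{document}
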